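\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\parskip\smallskipamount

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\BB{\mathcal{B}}
\def\PP{\mathcal{P}}
\newcommand{\1}{\boldsymbol{1}}
\newcommand{\eqd}{\stackrel{\rm d}{=}}

\begin{document}

\title{\bf Age of information with Poisson arrivals,\\ one waiting cell and no preemption: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a non-preemptive server with one waiting cell, Poisson arrivals and
i.i.d.\ positive service times of finite mean. A message that finds the cell
occupied is blocked under one policy and replaces the occupant under another.
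Kesidis, Konstantopoulos and Zazanis computed the Laplace transform of the
stationary age of information for both policies, and found that it splits into
three factors. We prove their formulas by obtaining the three independent
summands directly. They are a service time, a waiting time, and the time since
the last point of a renewal process, namely that of the service starts. The
proof uses the strong Markov property of the Poisson process and the law of large
numbers. It needs no Palm calculus, embedded Markov chain or peak-age
distribution.
\end{abstract}

\section{Introduction}

A monitor that receives time-stamped messages is only as up to date as the
freshest message delivered to it. The \emph{age of information} (AoI) at time $t$
is accordingly defined as
\[
\alpha(t) := t-\max\{\text{arrival times of messages whose service has ended by time } t\}.
\]

We study two systems, in the notation of Kesidis, Konstantopoulos and Zazanis
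\cite{KKZ}. Each has one server and one waiting cell. Service is never
interrupted, and the server is never idle while a message is present. In $\BB_2$,
a message that finds the waiting cell occupied is lost. In $\PP_2$, it takes the
cell and the previous occupant is lost. Messages that reach the server are called
\emph{successful}. In both systems they are served in order of arrival.

For Poisson arrivals and exponential service, the mean AoI of both systems was
found by Costa, Codreanu and Ephremides \cite{CCE}. For general service times,
Inoue, Masuyama, Takine and Tanaka \cite{IMTT} obtained the distribution for
$\PP_2$ from those of the delay and the peak age. The main results of \cite{KKZ},
its Theorems 1 and 2, give the distribution for $\BB_2$ and $\PP_2$ by Palm
calculus and Markov renewal theory; see also \cite{KKZ23}. These derivations follow
$\alpha$ from one departure to the next. The difficulty in doing so is that the age
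at a departure and the time until the next departure are in general dependent. The
representation of the AoI as a sum of three independent variables is read off in
\cite{KKZ} from the final formulas.

We prove the representation first, and never consider the interval between two
departures. We work instead with
\[
\gamma(t) := t-\max\{\text{arrival times of messages whose service has begun by time } t\},
\]
known as the \emph{age of served information} \cite{SUK,survey}. There are two
steps. Looking forward from a fixed time shows that $\alpha(0)$ is distributed as
$\gamma(0)$ plus an independent service time. Then $\gamma(0)$ is a waiting time
plus the time since the last service start, and these are independent because
they come from different cycles of a renewal process.

The forward view of the AoI appears in Cao \cite[(20), (35)]{Cao}, who uses it to
factor out a service time in slotted first-come first-served queues with blocking.
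Service starts were used as renewal epochs for the system with no waiting cell by
Champati, Al-Zubaidy and Gross \cite{CAG}, and our second step is a standard
renewal--reward argument of the kind used there. What we add is to apply the
forward view to $\alpha$ and $\gamma$ together. This moves the problem from the
departures to the service starts, where the dependence is absent.

Our assumptions are those of \cite{KKZ}. Arrivals are Poisson with rate
$\lambda>0$. Service times are i.i.d.\ and independent of the arrivals, with
distribution function $G$, where $G(0)=0$, and with finite mean $1/\mu$. The system
is in its stationary regime, so the law of its evolution is invariant under time
shifts. There is no restriction on $\rho=\lambda/\mu$, and $G$ need not have a
density or a finite variance. Throughout, $\sigma$ and $\tau$ are independent,
$\sigma$ has law $G$, and $\tau$ is exponential with rate $\lambda$. For $s>0$ we
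put
\[
\hat G(s)=\E e^{-s\sigma},\qquad \hat G_I(s)=\mu\,\frac{1-\hat G(s)}{s}.
\]

Section \ref{basis} proves the representation for both systems at once. The two
formulas of \cite{KKZ}, Theorems \ref{thmB} and \ref{thmP} below, then take one
integral each, in Sections \ref{secB} and \ref{secP}. Section \ref{compa} compares
the proof with the earlier ones, and Section \ref{final} comments on its scope.

\section{Basic framework}\label{basis}

Neither policy looks at the service time of a message before serving it. We may
therefore draw each service time when the service begins, independently of the
arrival process and of all that has happened before. By the \emph{history} up to
time $t$ we mean the record of arrivals, service starts and departures up to $t$.
Arrivals after $t$ are independent of it.

Label by $1,2,\ldots$, in order, the successful messages that arrive in
$[0,\infty)$. Message $n$ waits for a time $W_n\ge0$, begins service at time $U_n$,
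and departs at time $U_n+\sigma_n$. Put $X_n=U_{n+1}-U_n$.

\begin{lemma}\label{cycles}
In both $\BB_2$ and $\PP_2$, the pairs $(X_n,W_{n+1})$, $n\ge1$, are i.i.d., and
$X_n\eqd\max(\sigma,\tau)$.
\end{lemma}

\begin{proof}
When a service begins, the waiting cell is left empty. Let $U_n+\tau_n$ be the first
arrival strictly after $U_n$. If $\tau_n>\sigma_n$, this arrival is served at once.
If $\tau_n<\sigma_n$, the next service begins at $U_n+\sigma_n$ and goes to the
first (in $\BB_2$) or last (in $\PP_2$) arrival in $(U_n,U_n+\sigma_n)$. A tie has
probability zero. Thus $X_n=\max(\sigma_n,\tau_n)$, and $(X_n,W_{n+1})$ is a fixed
function of $\sigma_n$ and of the arrivals after $U_n$, timed from $U_n$.

Since $U_n$ is a finite stopping time, these arrivals form a Poisson process of
rate $\lambda$. This process, the variable $\sigma_n$ and the history up to $U_n$
are independent, and that history determines all the earlier pairs.
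\end{proof}

Write $X=\max(\sigma,\tau)$, so that $0<\E X\le 1/\mu+1/\lambda$. Let $X_I$ have
the density $\P(X>y)/\E X$, $y>0$, and let $W$ have the common law of
$W_2,W_3,\ldots$

\begin{proposition}\label{main}
In both stationary systems $\BB_2$ and $\PP_2$,
\begin{equation}\label{dec}
\alpha(0)\eqd \sigma+W+X_I,
\end{equation}
where the three summands are taken independent.
\end{proposition}

\begin{proof}
\emph{Step 1: removing the service time.}
Let $x\ge0$. We have $\alpha(x)\le x$ exactly when some message that arrived in
$[0,\infty)$ has departed by time $x$. The first to do so is message $1$. The same
reasoning applies to $\gamma$ and service starts, so
\[
\{\alpha(x)\le x\}=\{U_1+\sigma_1\le x\},\qquad
\{\gamma(x)\le x\}=\{U_1\le x\}.
\]
By stationarity, $\alpha(0)\eqd U_1+\sigma_1$ and $\gamma(0)\eqd U_1$. As $\sigma_1$
has law $G$ and is independent of $U_1$, it remains to show that
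$\gamma(0)\eqd W+X_I$.

\emph{Step 2: the law of $\gamma(0)$.}
For $0\le y<X_n$ we have $\gamma(U_n+y)=W_n+y$. Take a bounded measurable $f\ge0$
and set
\[
R_n:=\int_{U_n}^{U_{n+1}}f(\gamma(t))\,dt=\int_0^{X_n}f(W_n+y)\,dy,\qquad n\ge2.
\]
The variables $W_n$ and $X_n$ belong to two consecutive pairs of Lemma
\ref{cycles}. Hence they are independent, and
\[
\E R_n=\int_0^\infty \E f(W+y)\,\P(X>y)\,dy=\E X\cdot\E f(W+X_I).
\]
For the same reason the $R_n$ with $n$ even are i.i.d., and so are those with $n$
odd. The strong law of large numbers gives $(R_2+\dots+R_n)/n\to\E R_2$ and
$U_n/n\to\E X$. Placing $T$ between consecutive $U_n$, we get
\[
\frac1T\int_0^T f(\gamma(t))\,dt\longrightarrow \E f(W+X_I)
\quad\text{a.s.\ as }T\to\infty.
\]
The left side is bounded and, by stationarity, has mean $\E f(\gamma(0))$ for every
$T$. Bounded convergence yields $\E f(\gamma(0))=\E f(W+X_I)$.
\end{proof}

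The law of $X_I$ is the same in the two systems. From
$\P(X>y)=1-G(y)+G(y)e^{-\lambda y}$ we have
\[
\int_0^\infty e^{-sy}\,\P(X>y)\,dy=\frac{1-\hat G(s)}{s}+\frac{\hat G(s+\lambda)}{s+\lambda},
\qquad
\E X=\frac1\mu+\frac{\hat G(\lambda)}{\lambda}.
\]
The ratio of these is $\E e^{-sX_I}$, so \eqref{dec} reads
\begin{equation}\label{LT}
\E e^{-s\alpha(0)}=\hat G(s)\cdot\E e^{-sW}\cdot
\frac{\frac{\lambda}{\lambda+s}\hat G(s+\lambda)+\rho\,\hat G_I(s)}{\rho+\hat G(\lambda)}.
\end{equation}
Only $\E e^{-sW}$ depends on the policy.

\section{The $\BB_2$ system}\label{secB}

\begin{theorem}[{\cite[Theorem 1]{KKZ}}]\label{thmB}
In the stationary $\BB_2$ system with Poisson arrivals and i.i.d.\ positive service
times of finite mean, for $s>0$,
\[
\E e^{-s\alpha(0)}=\hat G(s)
\left(\hat G(\lambda)+\lambda\,\frac{\hat G(s)-\hat G(\lambda)}{\lambda-s}\right)
\frac{\frac{\lambda}{\lambda+s}\hat G(s+\lambda)+\rho\,\hat G_I(s)}{\rho+\hat G(\lambda)},
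\]
the value at $s=\lambda$ being understood by continuity.
\end{theorem}

\begin{proof}
The next message served is the first to arrive after the current service begins,
so $W\eqd(\sigma-\tau)^+$. Given $\sigma=x$, the Laplace transform of the latter at
$s\ne\lambda$ is
\[
e^{-\lambda x}+\int_0^x\lambda e^{-\lambda u}e^{-s(x-u)}\,du
=e^{-\lambda x}+\lambda\,\frac{e^{-sx}-e^{-\lambda x}}{\lambda-s}.
\]
Integrate against $dG(x)$ and substitute in \eqref{LT}.
\end{proof}

\section{The $\PP_2$ system}\label{secP}

\begin{theorem}[{\cite[Theorem 2]{KKZ}; see also \cite[Theorem 35(i)]{IMTT}}]\label{thmP}
In the stationary $\PP_2$ system with Poisson arrivals and i.i.d.\ positive service
times of finite mean, for $s>0$,
\[
\E e^{-s\alpha(0)}=\hat G(s)
\left(\hat G(\lambda)+\frac{\lambda}{\lambda+s}\bigl(1-\hat G(s+\lambda)\bigr)\right)
\frac{\frac{\lambda}{\lambda+s}\hat G(s+\lambda)+\rho\,\hat G_I(s)}{\rho+\hat G(\lambda)}.
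\]
\end{theorem}

\begin{proof}
Now $W$ is the time from the last arrival during a service to the end of that
service, or $0$ if there is no such arrival. Given the length of the service, the
arrivals during it are still Poisson when read backwards from its end. Hence
$W\eqd\tau\1_{\tau<\sigma}$. Given $\sigma=x$, the Laplace transform of the latter
is
\[
e^{-\lambda x}+\int_0^x\lambda e^{-\lambda u}e^{-su}\,du
=e^{-\lambda x}+\frac{\lambda}{\lambda+s}\bigl(1-e^{-(\lambda+s)x}\bigr).
\]
Integrate against $dG(x)$ and substitute in \eqref{LT}.
\end{proof}

\begin{remark}
The two middle factors are recognized as transforms of these variables in
\cite[Corollaries 1 and 3]{KKZ}, where $\tau\1_{\tau>\sigma}$ should read
$\tau\1_{\tau<\sigma}$. The last factor is written there as a mixture of two terms.
Proposition \ref{main} identifies it with the stationary age of the renewal process
of service starts.
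\end{remark}

\section{Comparisons}\label{compa}

The proof in \cite{KKZ} sets up the Markov renewal kernel of the queue at
departures and applies the Palm inversion formula. For each policy it then finds
four transforms, one for each pair of queue lengths at two consecutive departures,
and factors a weighted sum of them. The conditioning handles the fact that
$\sigma_n$ enters both the age $W_n+\sigma_n$ at a departure and the time
$(\tau_n-\sigma_n)^++\sigma_{n+1}$ until the next one. For $\gamma$, the
corresponding quantities are $W_n$ and $X_n$, which are independent. This is why
Step 1 removes the kernel, the four cases and the factoring.

The method of \cite{IMTT} first establishes a general formula for stationary
ergodic systems \cite[Theorem 10]{IMTT}: the AoI transform is the difference of the
delay and peak-age transforms, multiplied by the throughput and divided by $s$.
These three quantities must then be found for the system at hand. Our proof uses
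neither that formula nor the peak age, but the formula provides a check. The delay
$W_n+\sigma_n$ and the peak age $W_n+X_n+\sigma_{n+1}$ are each a sum of independent
terms, by the proof of Lemma \ref{cycles}, and the throughput is $1/\E X$. The
formula therefore gives $\hat G(s)\,\E e^{-sW}\,(1-\E e^{-sX})/(s\,\E X)$, in
agreement with \eqref{LT}.

\section{Final remarks}\label{final}

Step 1 needs only stationarity, service in order of arrival, and a fresh service
time at each start. The Poisson arrivals and the single waiting cell enter the
proof of \eqref{dec} through Lemma \ref{cycles}. With a second waiting cell, or
with general renewal arrivals, service starts need not be renewal epochs, and we
make no claim about those systems.

The choice of which message to keep, on the other hand, affects only $W$. Suppose
that an arrival finding the cell occupied replaces the occupant with probability
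$r$, a rule treated numerically for phase-type service in \cite{ADA}. Attach an
independent coin to each arrival. The proofs in Section \ref{basis} then apply to
the marked Poisson process, so \eqref{dec} holds under our standing assumptions.
For a service occupying $(0,x)$ and $0\le v<x$, the next message waits longer than
$v$ exactly when there is an arrival in $(0,x-v)$ and no arrival marked
``replace'' in $[x-v,x)$. These two events are independent, so
\[
\P(W>v)=e^{-r\lambda v}\,\P(\sigma-\tau>v),\qquad v\ge0.
\]
The stationary AoI is thus stochastically nonincreasing as $r$ goes from $0$, which
is $\BB_2$, to $1$, which is $\PP_2$.

\end{document}
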